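\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sca}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\rk}{rk}

\title{Capra-Convexity and Convex Factorization\\
of the $\ell_0$ Pseudonorm in Infinite Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\ell_0$ pseudonorm of a sequence, or of a function, is the measure of its support. On~$\RR^d$, Chancelier and De Lara proved that its finite nondecreasing functions are Capra-convex (they agree on the unit sphere with a convex lower semicontinuous function) if the source norm and its dual are orthant-strictly monotonic. We take this theorem to Banach spaces, with three main results. First, we give a necessary and sufficient condition for Capra-convexity, infinite values allowed, in every rearrangement-invariant space and in every sequence space with a pointwise closed unit ball. Neither reflexivity nor separability is needed, and the sufficient part carries over to the rank of operators. Second, we determine the separable spaces on which this criterion is valid for all equivalent norms; for a space with a normalized basis, this happens exactly when the basis is weakly null. Third, we construct an equivalent norm on~$L^2(0,1)$ that satisfies the assumptions of the finite-dimensional theorem but not its conclusion.
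\end{abstract}

\section{Introduction}

Sparsity is often sought for infinite-dimensional unknowns, such as the coefficients of a signal in a basis or a control that should act during a short time. Its natural measure is then the size of the support, which we call the \emph{$\ell_0$ pseudonorm} whatever the underlying measure space. This function is constant on rays, so that its Fenchel biconjugate carries no information.

The Capra (constant along primal rays) conjugacies of Chancelier and De Lara~\cite{CDL-capra} overcome this defect on~$\RR^d$ by dividing the scalar product by a source norm. After the Euclidean case~\cite{CDL-hidden}, these authors proved in \cite[Theorem~1]{CDL} that $\varphi\circ\ell_0$ equals its Capra-biconjugate for every finite nondecreasing~$\varphi$, provided that the source norm and its dual are orthant-strictly monotonic. They left open the case where $\varphi$ takes infinite values. The theorem was extended to functions of the support in~\cite{CDL-support}, under the same assumption. It is shown in~\cite{LCD} that $\ell_0$ is not Capra-convex for the $\ell_1$ and $\ell_\infty$ norms, and in~\cite{BCDP} that the rank of matrices is Capra-convex for the Frobenius norm. Biconjugates are related to convex envelopes in~\cite{BCD}, and Capra-convex sets are characterized in~\cite{sets}. All these works are set in finite dimension, and we know of no counterpart in infinite dimension.

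Three obstacles appear there. The unit ball is not compact, in general not even weakly. For a nonatomic measure, $\ell_0$ is not weakly lower semicontinuous (lsc). Finally, the Capra-subgradients on which the proof in~\cite{CDL} rests may fail to exist, even in~$L^2(0,1)$. We show that, in two large classes of spaces, Capra-convexity is nevertheless decided by the cases of equality in the triangle inequality (Theorem~\ref{th:main}). This contains the theorem of~\cite{CDL} and settles the question of infinite values. We also show that the obstacles are real. Theorem~\ref{th:renorm} identifies the separable spaces in which the criterion survives every change of norm, and Theorem~\ref{th:counter} shows that the literal transposition of \cite[Theorem~1]{CDL} to~$L^2(0,1)$ is false.

We borrow several ideas. Multiplying a norming functional by a large constant is the device of~\cite{CDL-hidden,CDL}. The restriction of convex envelopes to faces is standard in finite dimension (see~\cite{TS}), and the use of representing measures comes from Choquet theory~\cite{Phelps}. Compactness of decreasing rearrangements, combined with submajorization, is a usual tool for Kadec--Klee properties~\cite{CDSS}. The renorming in Theorem~\ref{th:renorm} is in the spirit of those that make extreme points disappear in the bidual~\cite{Morris}.

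In Sect.~\ref{sec:segment}, we set up the Capra conjugacy on a Banach space and isolate a necessary condition for Capra-convexity. In Sect.~\ref{sec:main}, we prove that it is sufficient in the two classes of spaces. In Sect.~\ref{sec:renorm}, we turn to arbitrary equivalent norms. Appendix~\ref{app} collects what we need about rearrangement-invariant spaces.

\section{The Capra conjugacy on a Banach space and the segment condition}
\label{sec:segment}

In~\S\ref{ss:background}, we fix the setting and describe biconjugates by means of barycenters. In~\S\ref{ss:segment}, we introduce the segment condition and give norms for which it holds.

\subsection{Background on sparsity functions and Capra-biconjugates}
\label{ss:background}

Let $X\neq\{0\}$ be a real Banach space. Its norm $\|\cdot\|$ is the \emph{source norm}, with unit ball~$\BB$ and unit sphere~$\Sp$. The dual space is $(X^\star,\|\cdot\|_\star)$. For $\|y\|_\star=1$, we put
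\[
F_y=\{u\in\BB \mid \sca{u}{y}=1\}\subset\Sp .
\]
By the Hahn--Banach theorem, the faces~$F_y$ cover~$\Sp$.

\begin{definition}
A function $f:X\to\RR\cup\{+\infty\}$ is a \emph{sparsity function} if
\begin{itemize}
\item[(S1)] $f(\rho x)=f(x)$ for all $x\in X$ and $\rho\neq0$, and $f(0)=\min f\in\RR$;
\item[(S2)] on each segment, $f$ takes at most countably many values.
\end{itemize}
We write $\dom f=\{f<+\infty\}$.
\end{definition}

Whenever we speak of~$\ell_0$, the space~$X$ consists of classes of real measurable functions on a $\sigma$-finite measure space $(\Omega,\mu)$, and norm convergence implies almost everywhere convergence of a subsequence to the same limit. Supports are defined up to null sets, and
\[
\ell_0(x)=\mu(\supp x)\in[0,+\infty],\qquad \supp x=\{x\neq0\}.
\]
We call $\varphi:[0,+\infty]\to\RR\cup\{+\infty\}$ \emph{admissible} if it is nondecreasing, left-continuous (at~$+\infty$ too) and finite at~$0$. Every nondecreasing function on $\{0,\dots,d\}$ or on~$\mathbb{N}$ that is finite at~$0$ has an admissible extension.

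For admissible~$\varphi$, the function $\varphi\circ\ell_0$ is lsc, by Fatou's lemma, and satisfies~(S1). Given $u,u'\in X$, the subsets of $\supp u\cup\supp u'$ on which $(1-\theta)u+\theta u'$ vanishes are pairwise disjoint as $\theta$ varies. Hence
\begin{equation}\label{eq:generic}
\supp\big((1-\theta)u+\theta u'\big)=\supp u\cup\supp u'
\quad\text{for all but countably many }\theta ,
\end{equation}
and $\varphi\circ\ell_0$ is a sparsity function.

We now transpose the definitions of~\cite{CDL-capra}. The normalization mapping is $n(x)=x/\|x\|$, with $n(0)=0$. The Capra coupling is $c(x,y)=\sca{n(x)}{y}$, and
\[
f^{c}(y)=\sup_{x\in X}\big(c(x,y)-f(x)\big),\qquad
f^{cc'}(x)=\sup_{y\in X^\star}\big(c(x,y)-f^{c}(y)\big).
\]
One always has $f^{cc'}\le f$, and $f$ is \emph{Capra-convex} when equality holds.

Suppose that $f$ satisfies~(S1). Let $\cL_f$ be the supremum of the continuous affine functions that are below~$f$ on $\Sp\cup\{0\}$. It is proper, convex and weakly lsc, with $\cL_f(0)=f(0)$. The function $\sca{\cdot}{y}-r$ is below~$f$ on $\Sp\cup\{0\}$ exactly when $r\ge f^c(y)$, so that
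\begin{equation}\label{eq:L}
f^{cc'}=\cL_f\circ n .
\end{equation}
If $f=L\circ n$ with $L$ proper convex lsc, then $L\le\cL_f$, because $L$ is the supremum of its continuous affine minorants. So, as on~$\RR^d$, Capra-convexity is equivalent to the existence of such a \emph{convex factorization}.

\begin{lemma}\label{le:bary}
Let $f$ satisfy \textup{(S1)} and let $x\in\Sp$.
\begin{itemize}
\item[(a)] If $h$ is continuous affine and $h\le f$ on~$\Sp$, then $h(x)\le f^{cc'}(x)$.
\item[(b)] For every real $t>f^{cc'}(x)$, there are finitely supported probabilities $\pi_m$ on~$\Sp$ such that
\begin{equation}\label{eq:bary}
\int f\,d\pi_m\le t\quad\text{for all }m,\qquad
\Big\|x-\int u\,d\pi_m(u)\Big\|\to0 .
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $x\in F_y$. For $\lambda>0$ large, $h+\lambda(\sca{\cdot}{y}-1)$ is below~$f$ on $\Sp\cup\{0\}$, and its value at~$x$ is~$h(x)$.

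(b) The closed convex hull of $\{(u,r)\in\Sp\times\RR\mid r\ge f(u)\}$ is the epigraph of a convex lsc function $g\ge f(0)$. This function is the supremum of its continuous affine minorants, so $g(x)<t$ by~(a). It remains to write $(x,g(x))$ as a limit of convex combinations of points $(u,r)$ with $u\in\Sp$ and $r\ge f(u)$.
\end{proof}

\subsection{The segment condition}
\label{ss:segment}

We call two nonzero vectors $x,x'$ \emph{cofacial} if $\|x+x'\|=\|x\|+\|x'\|$. This holds if and only if $n(x)$ and $n(x')$ belong to a common face~$F_y$ (take $y$ that norms $x+x'$). The segment $[n(x),n(x')]$ then lies in~$F_y$ and contains $n(x+x')$. In particular, $x$ and $x+x'$ are cofacial too.

\begin{definition}
A function~$f$ satisfies the \emph{segment condition} if $f(x+x')=f(x)$ for all cofacial $x,x'\in\dom f$.
\end{definition}

\begin{proposition}\label{pr:segment}
Let $f$ be a sparsity function.
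\begin{itemize}
\item[(a)] If $f$ is Capra-convex, it satisfies the segment condition.
\end{itemize}
Suppose now that $f$ satisfies the segment condition and that its restriction to~$\Sp$ is lsc.
\begin{itemize}
\item[(b)] Each set $F_y\cap\dom f$ is closed and convex, and $f$ is constant on it.
\item[(c)] Let $v=\sum_j\lambda_ju_j$ be a finite or countable convex combination, with $\lambda_j>0$ and $u_j\in\BB\cap\dom f$. If $\|v\|\ge1$, then $f(v)=f(u_j)$ for all~$j$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Let $x,x'\in\dom f$ be cofacial. On $[n(x),n(x')]\subset\Sp$, we have $f=\cL_f$. A convex lsc function that is finite at both ends of a segment is continuous on that segment. By~(S2), $f$ is constant there, and (S1) gives $f(x+x')=f(x)$.

(b) Let $u,u'\in F_y\cap\dom f$ and $0<\theta<1$. The vectors $(1-\theta)u$ and $\theta u'$ are cofacial, so $f(u)=f((1-\theta)u+\theta u')=f(u')$. Thus $F_y\cap\dom f$ is convex and $f$ is constant on it. It is therefore a sublevel set of~$f$ in~$F_y$, hence closed.

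(c) We have $\|v\|=1$, so $v\in F_y$ for some~$y$. From $\sum_j\lambda_j\sca{u_j}{y}=1$, we get $u_j\in F_y$ for all~$j$. By~(b), $F_y\cap\dom f$ contains the normalized partial sums of the series and their limit~$v$, and $f$ is constant on this set.
\end{proof}

Recall from~\cite{CDL} that a norm is \emph{orthant-strictly monotonic} if $|u|\le|u'|$, $uu'\ge0$ and $u\ne u'$ imply $\|u\|<\|u'\|$. As $X^\star$ need not be a space of functions, we use the following form of the assumption of~\cite{CDL}: for each measurable set~$A$, the mapping $P_Au=\one_Au$ sends $X$ into itself, and
\begin{equation}\label{eq:OSM}
P_Au\ne u\ \Rightarrow\ \|P_Au\|<\|u\|,\qquad
P_A^\star y\ne y\ \Rightarrow\ \|P_A^\star y\|_\star<\|y\|_\star .
\end{equation}
On~$\RR^d$ or on~$L^2$, this holds when the norm and its dual are orthant-strictly monotonic.

\begin{proposition}\label{pr:norms}
If the source norm is strictly convex, or satisfies~\eqref{eq:OSM}, then cofacial vectors have the same support. Consequently, $\varphi\circ\ell_0$ satisfies the segment condition for every~$\varphi$.
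\end{proposition}

\begin{proof}
In the first case, cofacial vectors are positive multiples of each other. In the second, let $u,u'\in F_y$ and $A=\supp u$. As $\sca{u}{P_A^\star y}=1$, we have $P_A^\star y=y$. Then $\sca{P_Au'}{y}=1$, so $P_Au'=u'$. Thus $\supp u'\subset\supp u$, and equality follows by symmetry. For the last claim, apply this to $x$ and $x+x'$.
\end{proof}

\section{Capra-convexity in sequence spaces and in rearrangement-invariant spaces}
\label{sec:main}

By Lemma~\ref{le:bary}, we have to show that \eqref{eq:bary} forces $f(x)\le t$. We do so for sequence spaces in~\S\ref{ss:seq} and for rearrangement-invariant spaces in~\S\ref{ss:ri}. In~\S\ref{ss:theorem}, we state the main theorem and draw its consequences.

In both cases, we pass to the limit in a compact metrizable set that is not contained in~$X$. On such a set, any sequence of probabilities has a subsequence $(\nu_m)$ that converges weakly to some~$\nu$, and then $\int g\,d\nu\le\liminf\int g\,d\nu_m$ for every lsc function~$g$ that is bounded below.

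\subsection{Sequence spaces}
\label{ss:seq}

We say that $X$ is a \emph{sequence space with pointwise closed ball} if $\mu$ is the counting measure on a finite or countable set~$\Omega$, if $X$ contains the finitely supported sequences, and if $\BB$ is closed in~$X$ for pointwise convergence. Examples are $\RR^d$ with any norm, any space with a monotone Schauder basis, and any Banach sequence lattice with the Fatou property.

\begin{proposition}\label{pr:seq}
Let $X$ be such a space, let $\varphi$ be admissible, and suppose that $f=\varphi\circ\ell_0$ satisfies the segment condition. If $x\in\Sp$ and \eqref{eq:bary} holds, then $f(x)\le t$.
\end{proposition}

\begin{proof}
The coordinates are continuous, hence bounded on~$\BB$. So the closure~$K$ of~$\BB$ in~$\RR^\Omega$ is convex, compact and metrizable, and $K\cap X=\BB$. The formula $f=\varphi\circ\ell_0$ defines an lsc function on~$K$. The limit~$\nu$ of a subsequence of $(\pi_m)$ is a probability on~$K$ with $\int f\,d\nu\le t$, whose coordinatewise barycenter is~$x$.

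Partition $K$ into countably many Borel cells: one cell $\{u\in K\mid\supp u=J\}$ for each finite set~$J$, and one cell for all the sequences with infinite support. For each cell of mass $\lambda_j>0$, let $u_j\in K$ be the barycenter of~$\nu$ conditioned on the cell. The function~$f$ is constant on the cell, and $f(u_j)$ is at most this constant. Hence
\[
x=\sum_j\lambda_ju_j\ \text{ coordinatewise},\qquad \sum_j\lambda_jf(u_j)\le t .
\]
The vectors~$u_j$ that come from finite sets~$J$ belong to $K\cap X=\BB$, so their part of the series converges in~$X$. At most one term remains. It belongs to~$X$ by difference, so its vector~$u_j$ is in~$\BB$ too. Thus $x=\sum_j\lambda_ju_j$ in~$X$, with $u_j\in\BB\cap\dom f$. By Proposition~\ref{pr:segment}(c), all the $f(u_j)$ equal $f(x)$, whence $f(x)\le t$.
\end{proof}

\subsection{Rearrangement-invariant spaces}
\label{ss:ri}

Let $I=\left]0,a\right[$, with $0<a\le+\infty$, carry the Lebesgue measure. By a \emph{rearrangement-invariant space}, we mean a rearrangement-invariant Banach function space on~$I$ in the sense of~\cite{BS}, a definition that includes the Fatou property. The Lebesgue, Orlicz, Lorentz and Marcinkiewicz spaces are examples. Let $u^*$ be the decreasing rearrangement of~$|u|$, and put
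\[
Q_u(s)=\int_0^su^*(r)\,dr,\qquad s\in I .
\]
We use the following facts, justified in Appendix~\ref{app}.
\begin{itemize}
\item[(R1)] For each $s\in I$, $u\mapsto Q_u(s)$ is a continuous seminorm on~$X$.
\item[(R2)] There is an order-preserving functional~$N$ on nonnegative functions such that $\|u\|=N(Q_u)$. A measurable function~$u$ belongs to~$X$ as soon as $N(Q_u)<+\infty$.
\item[(R3)] The set $\cK$ of nonnegative, nondecreasing, concave functions $Q:I\to\RR$ with $N(Q)\le1$ is compact and metrizable for locally uniform convergence. It contains the pointwise barycenter of every Borel probability on~$\cK$.
\end{itemize}

\begin{proposition}\label{pr:ri}
Let $X$ be a rearrangement-invariant space, let $\varphi$ be admissible, and suppose that $f=\varphi\circ\ell_0$ satisfies the segment condition. Let $x\in\Sp$, $t\in\RR$, and let $\pi_m$ be finitely supported probabilities on~$\Sp$ such that
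\begin{equation}\label{eq:major}
\int f\,d\pi_m\le t,\qquad
\liminf_{m}\int Q_u(s)\,d\pi_m(u)\ge Q_x(s)\quad\text{for all }s\in I .
\end{equation}
Then $f(x)\le t$.
\end{proposition}

\begin{proof}
Some $u\in\Sp$ has $f(u)\le t$, and $\ell_0(u)>0$. As $\varphi$ is admissible, the numbers
\[
b_j=\max\{s\in[0,a]\mid\varphi(s)\le t+j\},\qquad j=0,1,2,\dots
\]
are well defined, and $0<b_0\le b_1\le\cdots\le a$. Suppose, for a contradiction, that $f(x)>t$, that is, $b_0<\ell_0(x)$.

\medskip
\emph{First, we pass to the limit in~$\cK$.}
For $Q\in\cK$, let $\tau(Q)$ be the smallest $s\in[0,a]$ such that $Q$ is constant on $\left]s,a\right[$. The function~$\tau$ is lsc, hence so is $\varphi\circ\tau$, and $\tau(Q_u)=\ell_0(u)$. Along a subsequence, the images of the~$\pi_m$ under $u\mapsto Q_u$ converge to a probability~$\nu$ on~$\cK$. By~\eqref{eq:major}, its barycenter~$Z$ satisfies $Z\ge Q_x$, and $\int\varphi\circ\tau\,d\nu\le t$.

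Let $\cK_0=\{\tau\le b_0\}$, let $\cK_j=\{b_{j-1}<\tau\le b_j\}$ for $j\ge1$, and put $\lambda_j=\nu(\cK_j)$. The last inequality gives $\lambda_0>0$ and $\sum_j\lambda_j=1$. From now on, we keep only the indices with $\lambda_j>0$. The barycenters $Z_j\in\cK$ of~$\nu$ conditioned on~$\cK_j$ satisfy
\[
\tau(Z_j)\le b_j,\qquad \sum_j\lambda_jZ_j=Z\ge Q_x .
\]

\medskip
\emph{Second, we return to~$X$.}
The function~$Z_j$ may have a positive limit at~$0$, in which case it is not of the form~$Q_u$. We therefore truncate it. Since $Q_x>0$ on~$I$, we can choose $M_j\ge1/\lambda_j$ such that, when $b_j<a$, we also have $M_jQ_x(b_j)\ge Z_j(b_j)$. Put
\[
W_j=\min\{Z_j,M_jQ_x\}.
\]
This function is concave, nondecreasing, and tends to~$0$ at~$0$. So $W_j=Q_{z_j}$, where $z_j$, the right derivative of~$W_j$, is nonnegative and nonincreasing. By~(R2), $z_j\in\BB$. When $b_j<a$, the function $W_j$ equals the constant $Z_j(b_j)$ on $[b_j,a[$. In all cases, $\ell_0(z_j)\le b_j$, that is, $f(z_j)\le t+j$.

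The function $z=\sum_j\lambda_jz_j\in\BB$ is nonnegative and nonincreasing, and
\begin{equation}\label{eq:Qz}
Q_z=\sum_j\lambda_jW_j\ge Q_x .
\end{equation}
Indeed, at a given~$s$, either $W_j(s)=Z_j(s)$ for all~$j$, or one term of the sum equals $\lambda_jM_jQ_x(s)\ge Q_x(s)$. By~(R2), $\|z\|=1$. Proposition~\ref{pr:segment}(c) gives $f(z)=f(z_0)\le t$. Hence $\supp z=\left]0,\sigma\right[$ with $0<\sigma\le b_0$.

\medskip
\emph{Third, we spread the tail of~$z$ without leaving the sphere.}
Fix $\beta$ with $b_0<\beta<\ell_0(x)$. As $x^*>0$ on $\left]0,\ell_0(x)\right[$, inequality~\eqref{eq:Qz} gives
\[
Q_x(\beta)<\sup_I Q_x\le\sup_I Q_z=Q_z(\sigma).
\]
For a large integer~$k$, the numbers $\delta=(\beta-\sigma)/k$ and $\alpha=\sigma-\delta$ thus satisfy $\alpha>0$ and $Q_z(\alpha)\ge Q_x(\beta)$. Let $w=z\one_{]\alpha,\sigma[}$, extended by~$0$ to~$\RR$, and define
\[
v_i=z\one_{]0,\alpha[}+w(\cdot-i\delta)\quad(0\le i\le k),\qquad
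v=\frac1{k+1}\sum_{i=0}^kv_i .
\]
Each $v_i$ has the same distribution as~$z$, so $v_i\in\Sp$ and $f(v_i)\le t$. The supports of the translates of~$w$ tile $\left]\alpha,\beta\right[$, so $\ell_0(v)=\beta$.

We have $Q_v(s)\ge\int_0^sv$. For $s\le\alpha$ and for $s\ge\beta$, this integral equals $Q_z(s)\ge Q_x(s)$. For $\alpha\le s\le\beta$, it is at least $Q_z(\alpha)\ge Q_x(\beta)\ge Q_x(s)$. Hence $Q_v\ge Q_x$, and $\|v\|\ge1$ by~(R2). Proposition~\ref{pr:segment}(c) now gives $\varphi(\beta)=f(v)\le t$, which contradicts $\beta>b_0$.
\end{proof}

\subsection{Capra-convexity of the $\ell_0$ pseudonorm and of the rank}
\label{ss:theorem}

\begin{theorem}\label{th:main}
Let $X$ be a rearrangement-invariant space, or a sequence space with pointwise closed ball. For every admissible $\varphi:[0,+\infty]\to\RR\cup\{+\infty\}$, the following are equivalent.
\begin{itemize}
\item[(a)] $(\varphi\circ\ell_0)^{cc'}=\varphi\circ\ell_0$.
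\item[(b)] $\varphi\circ\ell_0=L\circ n$ for a proper convex lsc function $L$ on~$X$.
\item[(c)] $\varphi\circ\ell_0$ satisfies the segment condition.
\end{itemize}
They hold for all admissible~$\varphi$ if the source norm is strictly convex, or if it satisfies~\eqref{eq:OSM}. The function $\ell_0$ itself is Capra-convex if and only if, for all nonzero $x,x'$ with supports of finite measure,
\begin{equation}\label{eq:supp}
\|x+x'\|=\|x\|+\|x'\|\ \Longrightarrow\ \supp x=\supp x' .
\end{equation}
\end{theorem}

\begin{proof}
Put $f=\varphi\circ\ell_0$. We saw after~\eqref{eq:L} that (a) and~(b) are equivalent, and (a) implies~(c) by Proposition~\ref{pr:segment}(a).

Assume~(c). By~(S1) and~\eqref{eq:L}, it suffices to prove that $f(x)\le t$ whenever $x\in\Sp$ and $t>f^{cc'}(x)$ is real. Take $\pi_m$ as in Lemma~\ref{le:bary}(b). In a sequence space, Proposition~\ref{pr:seq} applies. In a rearrangement-invariant space, let $x_m$ be the barycenter of~$\pi_m$. By~(R1),
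\begin{equation}\label{eq:subadd}
Q_x(s)\le\int Q_u(s)\,d\pi_m(u)+Q_{x-x_m}(s),\qquad Q_{x-x_m}(s)\to0 .
\end{equation}
So \eqref{eq:major} holds, and Proposition~\ref{pr:ri} applies. This proves~(a).

The two sufficient conditions come from Proposition~\ref{pr:norms}. Finally, \eqref{eq:supp}, applied to $x$ and $x+x'$, gives the segment condition for~$\ell_0$. Conversely, let $x,x'\in\dom\ell_0$ be cofacial. By~\eqref{eq:generic}, the segment condition gives $\ell_0(x)=\mu(\supp x\cup\supp x')=\ell_0(x')<+\infty$, whence~\eqref{eq:supp}.
\end{proof}

For $X=\RR^d$, we recover the biconjugacy identity of \cite[Theorem~1]{CDL}, and we see that infinite values of~$\varphi$ call for no further assumption. The theorem can also be read as a variational formula. The quantities $\|y\|_{(s)}=\sup\{\sca{u}{y}\mid u\in\BB,\ \ell_0(u)\le s\}$ play the role of the top-$k$ dual norms of~\cite{CDL}. As $\varphi$ is nondecreasing, $(\varphi\circ\ell_0)^c=\sup_s\big(\|\cdot\|_{(s)}-\varphi(s)\big)$, and (a) becomes
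\[
\varphi(\ell_0(x))=\sup_{y\in X^\star}\ \inf_{s\in[0,+\infty]}
\Big(\frac{\sca{x}{y}}{\|x\|}-\|y\|_{(s)}+\varphi(s)\Big),\qquad x\neq0 .
\]

As an example, let $M:\RR\to\RR_+$ be even, convex, zero only at~$0$, and such that $M(2r)\le CM(r)$ for some constant~$C$. The Orlicz space $L^M(0,1)$, with the Luxemburg norm, has unit sphere $\{\int M(u)=1\}$. Two unit vectors $u,u'$ are thus cofacial if and only if $M$ is affine between $u(s)$ and $u'(s)$ for almost every~$s$. It follows that \emph{$\ell_0$ is Capra-convex on $L^M(0,1)$ if and only if $M$ is linear on no interval $[0,\varepsilon]$, $\varepsilon>0$}. Indeed, this condition gives~\eqref{eq:supp}. If it fails, then $\rho\one_{]0,1/2[}+\varepsilon\one_{]1/2,3/4[}$ and $\rho\one_{]0,1/2[}+\varepsilon\one_{]3/4,1[}$ are cofacial unit vectors for small~$\varepsilon$ and suitable~$\rho$. The function $M(r)=|r|\log(e+|r|)$ gives a nonreflexive space on which $\ell_0$ is Capra-convex.

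Theorem~\ref{th:main} cannot be proved by exhibiting Capra-subgradients. To see it, let $x$ be a unit vector of $L^p(0,1)$, $1<p<\infty$, and suppose that $\ell_0(u)\ge\ell_0(x)+\sca{n(u)-x}{y}$ for all~$u$. Then $x$ maximizes $\sca{\cdot}{y}$ among the unit vectors that vanish outside $\supp x$. So $y=\lambda|x|^{p-2}x$ on $\supp x$, with $\lambda\ge0$. For $A\subset\supp x$, take $u=x-\one_Ax$ and $\eta=\int_A|x|^p$. We get $\mu(A)\le\lambda(1-(1-\eta)^{1-1/p})\le\lambda\eta$. Hence $\lambda|x|^p\ge1$ almost everywhere on $\supp x$. There is thus no Capra-subgradient at~$x$ unless $|x|$ is bounded away from~$0$ on its support.

\medskip
We close this section with operators. Let $X$ be a rearrangement-invariant space on~$I$, and let $\cM$ be a von Neumann algebra with a faithful normal semifinite trace of total mass at most~$a$. Let $s_T$ denote the generalized singular value function of a trace-measurable operator~$T$~\cite{FK}. The operators with $s_T\in X$ form a Banach space $X(\cM)$ for the norm $\|s_T\|$ \cite{DDP}, which we regard as a real space. The rank $\rk T=\ell_0(s_T)$ is the trace of the support projection of~$|T|$.

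\begin{corollary}
Let $\varphi$ be admissible. If $\varphi\circ\ell_0$ satisfies the segment condition on~$X$, then $\varphi\circ\rk$ is Capra-convex on $X(\cM)$. In particular, $\varphi\circ\rk$ is Capra-convex on the Schatten classes~$S_p$, $1<p<\infty$.
\end{corollary}

\begin{proof}
The function $\varphi\circ\rk$ satisfies~(S1). Let $T$ have norm~$1$, let $t>(\varphi\circ\rk)^{cc'}(T)$ be real, and apply Lemma~\ref{le:bary}(b) in $X(\cM)$. For each $s\in I$, the mapping $U\mapsto Q_{s_U}(s)$ is a seminorm \cite[Theorem~4.4]{FK}, and it is continuous by~(R1). As in~\eqref{eq:subadd}, the images of the probabilities~$\pi_m$ under $U\mapsto s_U$ therefore satisfy~\eqref{eq:major} with $x=s_T$. Proposition~\ref{pr:ri} gives $\varphi(\rk T)\le t$. For~$S_p$, take $X=L^p(0,+\infty)$ and all bounded operators on a Hilbert space for~$\cM$.
\end{proof}

\section{Capra-convexity under a change of source norm}
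\label{sec:renorm}

In~\S\ref{ss:weak}, we give a criterion that applies to every norm on a reflexive space. In~\S\ref{ss:renorm}, we characterize the separable spaces where the segment condition is sufficient for all equivalent norms. In~\S\ref{ss:counter}, we show that orthant-strict monotonicity cannot replace rearrangement invariance.

\subsection{A criterion under weak compactness}
\label{ss:weak}

\begin{proposition}\label{pr:weak}
Let $f$ be a sparsity function such that $\Sp\cap\{f\le t\}$ is relatively weakly compact for every real $t<\sup f$, as is always the case when $X$ is reflexive. Then $f$ is Capra-convex if and only if it satisfies the segment condition and its restriction to~$\Sp$ is weakly sequentially lsc.
\end{proposition}

\begin{proof}
Necessity follows from Proposition~\ref{pr:segment}(a) and from~\eqref{eq:L}. For sufficiency, let $x\in F_y$ and let $t<f(x)$ be real. We claim that there is a continuous affine function~$h$ with
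\[
h(x)=t,\qquad h<f\ \text{ on }F_y,\qquad \sup_{\Sp}h<\sup f .
\]
If $f(x)<+\infty$, the constant~$t$ will do, by Proposition~\ref{pr:segment}(b). Otherwise $\sup f=+\infty$, and $x$ is outside the closed convex set $F_y\cap\dom f$. By separation and scaling, we find $h$ with $h(x)=t$ and $h<f(0)$ on that set.

Let $E=\{u\in\Sp\mid f(u)<h(u)\}$, a relatively weakly compact set. Suppose that $\sup_E\sca{\cdot}{y}=1$. By the Eberlein--\v{S}mulian theorem, a sequence of~$E$ converges weakly to some $u\in F_y$. Then $f(u)\le h(u)$, which is impossible. So $\sca{\cdot}{y}\le1-\varepsilon$ on~$E$ for some $\varepsilon>0$. As $h-f$ is bounded above on~$\Sp$, we get $h+\lambda(\sca{\cdot}{y}-1)\le f$ on~$\Sp$ for large~$\lambda$. Lemma~\ref{le:bary}(a) gives $f^{cc'}(x)\ge t$.
\end{proof}

\subsection{Spaces in which every strictly convex norm is suitable}
\label{ss:renorm}

\begin{theorem}\label{th:renorm}
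Let $X$ be separable, and let $f$ be a subadditive sparsity function with $f(0)=0$ and $\sup_{\dom f}f=\sup f$. The following are equivalent.
\begin{itemize}
\item[(a)] $\BB\cap\{f\le t\}$ is weakly compact for every real $t<\sup f$.
\item[(b)] For every equivalent norm, $f$ is Capra-convex if and only if it satisfies the segment condition.
\item[(c)] $f$ is Capra-convex for every equivalent strictly convex norm.
\end{itemize}
If $f=\ell_0$ counts the nonzero coordinates in a normalized Schauder basis $(e_i)_{i\ge1}$ of~$X$, these conditions hold if and only if $e_i\to0$ weakly.
\end{theorem}

\begin{proof}
Assume~(a). The unit sphere~$\Sp'$ of an equivalent norm lies in $R\BB$ for some~$R$. For $t<\sup f$, the set $\Sp'\cap\{f\le t\}$ is the intersection of~$\Sp'$ with the weakly compact set $R(\BB\cap\{f\le t\})$. It is thus relatively weakly compact, and weakly closed in~$\Sp'$. Proposition~\ref{pr:weak} gives~(b). Next, (b) implies~(c), because the segment condition follows from~(S1) when the norm is strictly convex.

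Suppose that (a) fails: $A=\BB\cap\{f\le t\}$ is not weakly compact, with $0\le t<\sup f$. By Alaoglu's theorem, some net $(u_\gamma)$ in~$A$ has a weak-star limit $z\in X^{\star\star}\setminus A$. We choose $x\in\BB\setminus\{0\}$ and $\theta\in\left]0,1\right[$ as follows.
\begin{itemize}
\item If $z\in X$, then $z\in\BB$ and $f(z)>t$. We take $x=z$ and $\theta=1/2$.
\item If $z\notin X$, we take $x$ with $t<f(x)<+\infty$, and $\theta$ with $t+\theta f(x)<f(x)$.
\end{itemize}
Let $Y\subset X^\star$ be the kernel of $z-x$. Its annihilator in $X^{\star\star}$ is $\RR(z-x)$, which meets~$X$ only at~$0$ in both cases. So $Y$ separates the points of~$X$. As $X$ is separable, some sequence $(y_k)_{k\ge1}$ in the unit ball of~$Y$ does so too. Pick $y_0\in Y$ with $\sca{x}{y_0}=1$, and put
\[
q(u)=\Big(\sum_{k\ge1}2^{-k}\sca{u}{y_k}^2\Big)^{1/2},\qquad
\|u\|'=\max\Big\{|\sca{u}{y_0}|,\ \frac\theta2\|u\|\Big\}+q(u).
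\]
The norm $\|\cdot\|'$ is equivalent to $\|\cdot\|$. It is strictly convex, since equality in its triangle inequality forces equality for the inner product norm~$q$.

Let $v_\gamma=(x-(1-\theta)u_\gamma)/\theta$, so that $\|v_\gamma\|\le2/\theta$. For each $k\ge0$, both $\sca{u_\gamma}{y_k}$ and $\sca{v_\gamma}{y_k}$ tend to $\sca{x}{y_k}$. Both nets are bounded by $2/\theta$, hence
\[
\lim\|u_\gamma\|'=\lim\|v_\gamma\|'=1+q(x)=\|x\|' .
\]
Take $\|\cdot\|'$ as source norm in $n$ and~$\cL_f$. If $z\in X$, then $n(u_\gamma)\to n(x)$ weakly, so $\cL_f(n(x))\le t<f(x)$. If $z\notin X$, then $f(v_\gamma)\le f(x)+t$ by subadditivity, and $(1-\theta)n(u_\gamma)+\theta n(v_\gamma)\to n(x)$ in norm. So
\[
\cL_f(n(x))\le(1-\theta)t+\theta\big(f(x)+t\big)<f(x).
\]
In both cases (c) fails, by~\eqref{eq:L}.

We turn to a basis. The coordinates of the vectors of~$\BB$ are bounded by a constant~$C$. If $e_i\to0$ weakly, then $D=\{\rho e_i\mid|\rho|\le C,\ i\ge1\}$ is weakly compact. So is $\BB\cap\{\ell_0\le k\}$, which is the intersection of~$\BB$ with the sum of $k$ copies of~$D$. Conversely, under~(a), the sequence $(e_i)$ lies in a weakly compact set. All the coordinates of any weak cluster point vanish, so $e_i\to0$ weakly.
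\end{proof}

Thus the segment condition decides the Capra-convexity of~$\ell_0$ for all equivalent norms on $c_0$ and on~$\ell_p$, $1<p<\infty$. On~$\ell_1$, by contrast, there is an equivalent strictly convex norm for which $\ell_0$ is not Capra-convex. The pointwise closedness of the ball cannot be dropped from Theorem~\ref{th:main}.

\subsection{A counterexample with orthant-strictly monotonic norms}
\label{ss:counter}

\begin{theorem}\label{th:counter}
There is an equivalent lattice norm on $L^2(0,1)$ which is orthant-strictly monotonic, together with its dual norm, and for which
\[
\ell_0^{cc'}(\one)\le\tfrac12<1=\ell_0(\one).
\]
\end{theorem}

\begin{proof}
Let $(r_m)$ be the Rademacher functions. Put $q_m=1+1/m$, $\theta_m=1-1/m$ and $w_m=1+\theta_mr_m$, so that $0<w_m\le2$ and $\int w_m=1$. Define lattice norms on~$L^2$ by
\[
p_1(y)=\|y\|_2,\qquad
p_m(y)=\theta_m\Big(\int w_m|y|^{q_m}\Big)^{1/q_m}\ \ (m\ge2),\qquad
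p=\sup_{m\ge1}p_m .
\]
By Jensen's inequality, $\|y\|_2\le p(y)\le\sqrt2\|y\|_2$. We take as source norm $\|\cdot\|$ the dual norm of~$p$. It is an equivalent lattice norm, with $\|\cdot\|\le\|\cdot\|_2$ and $\|\cdot\|_\star=p$. Since $|y|^{q_m}\to|y|$ in~$L^1$ and $\int r_m|y|\to0$, we have
\begin{equation}\label{eq:limit}
\lim_mp_m(y)=\|y\|_1\le p_1(y).
\end{equation}

First, we show that $p$ is orthant-strictly monotonic. Let $|y|\le|y'|$ with $|y|\ne|y'|$. By~\eqref{eq:limit}, the supremum $p(y)$ is attained at some~$m$. Then $p(y)=p_m(y)<p_m(y')\le p(y')$.

Second, we show the same for $\|\cdot\|$. Suppose that $0\le u\le u'$, that $\|u\|=\|u'\|=1$, and that $v=u'-u\neq0$. Choose $y\ge0$ with $p(y)=\sca{u}{y}=1$. Then $\sca{u'}{y}=1$, so $y$ and~$v$ have disjoint supports. In particular, $\|y\|_1<\|y\|_2\le1$. By~\eqref{eq:limit} and the bound $p_m\le\sqrt2\|\cdot\|_2$, there are $m_0$ and $\lambda_0>0$ such that $p_m(y+\lambda v)\le1$ for all $m>m_0$ and $0<\lambda<\lambda_0$. For each $m\le m_0$, as $q_m>1$ and $p_m(y)>0$, we have
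\[
p_m(y+\lambda v)=\big(p_m(y)^{q_m}+\lambda^{q_m}p_m(v)^{q_m}\big)^{1/q_m}=p_m(y)+o(\lambda)
\qquad(\lambda\downarrow0).
\]
Hence $1+\lambda\sca{u'}{v}=\sca{u'}{y+\lambda v}\le p(y+\lambda v)\le1+o(\lambda)$. This contradicts $\sca{u'}{v}\ge\|v\|_2^2>0$.

Third, we bound the biconjugate. As $p(\one)=1$, we have $\|u\|\ge\int u$ for all~$u$, and so $\|\one\|=1$. For $m\ge2$, Jensen's inequality gives $\sca{\theta_mw_m}{y}\le p_m(y)$ for all~$y$, so $\|w_m\|\le1/\theta_m$. The functions $u_m=1+r_m=w_m+r_m/m$ therefore satisfy
\[
1\le\|u_m\|\le\frac1{\theta_m}+\frac1m,\qquad \ell_0(u_m)=\frac12 .
\]
Thus $n(u_m)\to\one$ weakly. As $\cL_{\ell_0}$ is weakly lsc, \eqref{eq:L} gives $\ell_0^{cc'}(\one)\le1/2$.
\end{proof}

By Proposition~\ref{pr:norms}, $\ell_0$ satisfies the segment condition for this norm. So rearrangement invariance cannot be dropped from Theorem~\ref{th:main} either, even for reflexive lattices.

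\section{Conclusion}

The convex factorization of the $\ell_0$ pseudonorm extends to sequences, functions and operators. In rearrangement-invariant spaces and in sequence spaces with pointwise closed ball, it holds exactly under the segment condition, although Capra-subgradients may be lacking. On a separable space, that condition is sufficient for all equivalent norms exactly when the nontrivial sublevel sets meet the unit ball in weakly compact sets. On a reflexive space, the only thing to add to it is weak lower semicontinuity on the sphere, and this does not follow from orthant-strict monotonicity. We have no comparable criterion for an arbitrary norm on a nonreflexive space such as~$\ell_1$ or~$L^1$.

\appendix

\section{Background on rearrangement-invariant spaces}
\label{app}

Let $X$ be a rearrangement-invariant space on~$I$. Norm convergence implies almost everywhere convergence of a subsequence \cite[Theorem~I.1.4]{BS}. The associate space~$X'$ is again rearrangement-invariant. For every real measurable function~$u$,
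\[
\|u\|=\sup\Big\{\int_Iu^*g^*\ \Big|\ \|g\|_{X'}\le1\Big\},
\]
and $u\in X$ exactly when this supremum is finite \cite[Theorem~I.2.7, Proposition~II.4.2, Corollary~II.4.4]{BS}. Moreover, $Q_{u+v}\le Q_u+Q_v$ \cite[Theorem~II.3.4]{BS}.

For $Q:I\to[0,+\infty]$, define
\[
N(Q)=\sup\Big\{\sum_{i=1}^kc_iQ(s_i)\ \Big|\ k\ge1,\ c_i>0,\ s_i\in I,\
\Big\|\sum_{i=1}^kc_i\one_{]0,s_i[}\Big\|_{X'}\le1\Big\}.
\]
Each nonzero $g^*$ is almost everywhere the limit of an increasing sequence of step functions $\sum_ic_i\one_{]0,s_i[}$. Monotone convergence gives $\|u\|=N(Q_u)$, which is~(R2). Taking $k=1$, we get
\begin{equation}\label{eq:bound}
Q(s)\le\|\one_{]0,s[}\|_{X'}\,N(Q),\qquad s\in I ,
\end{equation}
and (R1) follows.

Finally, a nonnegative, nondecreasing, concave function~$Q$ on~$I$ is Lipschitz on $[s,a[$ with constant $Q(s)/s$. By~\eqref{eq:bound}, the set~$\cK$ is thus pointwise bounded and equicontinuous. It is defined by non-strict linear inequalities, each of which involves finitely many values of~$Q$. So it is closed and stable under barycenters, and the Arzel\`a--Ascoli theorem gives~(R3).

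\begin{thebibliography}{99}

\bibitem{BCDP} P.~Barbier, J.-P.~Chancelier, M.~De Lara and V.~Paravy. Rank-based norms, Capra-conjugacies and the rank function. arXiv:2105.14982.

\bibitem{BS} C.~Bennett and R.~Sharpley. \emph{Interpolation of Operators}. Academic Press, 1988.

\bibitem{BCD} T.~Bittar, J.-P.~Chancelier and M.~De Lara. Best convex lower approximations of the $l_0$ pseudonorm on unit balls. arXiv:2105.14983.

\bibitem{CDL-hidden} J.-P.~Chancelier and M.~De Lara. Hidden convexity in the $l_0$ pseudonorm. \emph{J. Convex Anal.} 28 (2021), 203--236.

\bibitem{CDL-capra} J.-P.~Chancelier and M.~De Lara. Constant along primal rays conjugacies and the $l_0$ pseudonorm. \emph{Optimization} 71 (2022), 355--386.

\bibitem{CDL} J.-P.~Chancelier and M.~De Lara. Capra-convexity, convex factorization and variational formulations for the $l_0$ pseudonorm. \emph{Set-Valued Var. Anal.} 30 (2022), 597--619. arXiv:2002.01314.

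\bibitem{CDL-support} J.-P.~Chancelier and M.~De Lara. Constant along primal rays conjugacies and generalized convexity for functions of the support. arXiv:2010.13323.

\bibitem{sets} J.-P.~Chancelier, M.~De Lara, A.~Le Franc and S.~Rakotomandimby. What are Capra-convex sets? arXiv:2509.06392.

\bibitem{CDSS} V.~I.~Chilin, P.~G.~Dodds, A.~A.~Sedaev and F.~A.~Sukochev. Characterizations of Kadec--Klee properties in symmetric spaces of measurable functions. \emph{Trans. Amer. Math. Soc.} 348 (1996), 4895--4918.

\bibitem{DDP} P.~G.~Dodds, T.~K.-Y.~Dodds and B.~de Pagter. Non-commutative Banach function spaces. \emph{Math. Z.} 201 (1989), 583--597.

\bibitem{FK} T.~Fack and H.~Kosaki. Generalized $s$-numbers of $\tau$-measurable operators. \emph{Pacific J. Math.} 123 (1986), 269--300.

\bibitem{LCD} A.~Le Franc, J.-P.~Chancelier and M.~De Lara. The Capra-subdifferential of the $\ell_0$ pseudonorm. arXiv:2112.15335.

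\bibitem{Morris} P.~Morris. Disappearance of extreme points. \emph{Proc. Amer. Math. Soc.} 88 (1983), 244--246.

\bibitem{Phelps} R.~R.~Phelps. \emph{Lectures on Choquet's Theorem}, second edition. Springer, 2001.

\bibitem{TS} M.~Tawarmalani and N.~V.~Sahinidis. Convex extensions and envelopes of lower semi-continuous functions. \emph{Math. Program.} 93 (2002), 247--263.

\end{thebibliography}

\end{document}
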